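# The Price of Refining Lorenz Dominance in Search Problems with Multiple Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper measures what is lost when Lorenz dominance between cost vectors over $m$ scenarios is refined into a complete preference. The *price* of a family of refinements is the worst-case factor within which its optimal paths approximate all robust paths. We first show that the OWA criteria axiomatized by Perny and Spanjaard have price exactly $\rho_m=\sum_{k=1}^m(\sqrt k-\sqrt{k-1})^2\approx1+\frac14\ln m$. We then determine how much can be gained by relaxing their independence axiom. For continuous, scale-invariant refinements that are separable across ranks, the price is still $(\frac14+o(1))\ln m$. Under rank separability alone, with no continuity or numerical representation assumed, it is $(1+o(1))\ln m/\ln\ln m$. We also bound the price of several preferences used jointly. As a by-product, $\rho_m$ is the best constant for approximating an arbitrary symmetric monotone norm by an OWA.

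## 1 INTRODUCTION

When the arc costs of a state space graph depend on one of $m$ scenarios, each path has a vector of costs. Perny and Spanjaard (2003) call a path *robust* when this vector is non-dominated in the generalized Lorenz order. Since robust paths can be exponentially many, they refine this order into a complete preference. Their axioms, chiefly an independence axiom, force the refinement to be an ordered weighted average (OWA) with decreasing weights. The decision maker then explores the robust paths by tuning the weights. Some of them, however, are out of reach.

**Example 1.** *Three routes have costs $(11,0)$, $(10,4)$ and $(8,8)$ under two scenarios. Their Lorenz vectors (worst cost, total cost) are $(11,11)$, $(10,14)$ and $(8,16)$, so all three are robust. With weights $(1,t)$, the second route is as good as the first only if $t\le1/4$, and as good as the third only if $t\ge1/2$. It is never selected, and each alternative exceeds its Lorenz vector by at least 10% in some component.*

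It has long been known that a non-dominated alternative may be optimal for nobody (Fishburn, 1974). Two lines of work bear on the size of the resulting loss:

• *approximation by scalarization:* weighted sums approximate the Pareto set of an $m$-objective minimization problem within a tight factor $m$ (Glaßer et al., 2010; Bazgan et al., 2022). Helfrich et al. (2023) treat general continuous scalarizing functions. Since an OWA is a weighted sum of Lorenz components, its loss is at most $m$. Approximate Lorenz sets were studied by Perny et al. (2013).

• *approximation of symmetric norms:* every symmetric monotone norm is within a factor $2(\log m+1)$ of an OWA (Patton et al., 2023; see Kesselheim et al., 2026, for a recent use). Patton et al. also show that a logarithm is needed, up to doubly logarithmic factors, even for the larger class of submodular norms. Gupta et al. (2023) deduce that OWA optima serve all symmetric monotone norms within $O(\log m)$. Kesselheim et al. (2024) obtain related approximations through Orlicz norms.

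These results leave the exact loss undetermined. They also concern given families of numerical functions, so they do not tell which *axiom* causes the loss. Our aims are:

• to compute the loss of the OWA refinement exactly, for every $m$;

• to construct instances that defeat every refinement obeying weaker axioms, and to show that the resulting bounds have the right leading constants.

| Axioms imposed on the refinement | Price | Result |
|---|---|---|
| Independence, with or without Continuity | exactly $\rho_m$ | Theorem 1 |
| Rank Separability, Scale Invariance, Continuity | $(\frac14+o(1))\ln m$ | Theorem 2 |
| Rank Separability, with or without Continuity | $(1+o(1))\frac{\ln m}{\ln\ln m}$ | Theorem 3 |
| Scale Invariance, Continuity | $1$ | Proposition 1 |

Table 1: The price of the axioms.

Section 2 introduces the axioms and the price. Section 3 treats Independence. Section 4 treats Rank Separability, first with Scale Invariance and then without it.

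## 2 DEFINING THE PRICE

For $x\in\mathbb R_+^m$, let $x_{(1)}\ge\dots\ge x_{(m)}$ be its components in decreasing order, and let $L_k(x)=\sum_{i\le k}x_{(i)}$. We write $x\succsim_L y$ when $L_k(x)\le L_k(y)$ for all $k$, and $\succ_L$ for the strict part. A vector is *sorted* if $x_1\ge\dots\ge x_m$. The vector $\mathbf 1_k$ consists of $k$ ones followed by zeros.

**Definition 1.** *A* refinement *is a complete and transitive relation $\succsim$ on $\mathbb R^m_+$ such that $x\succsim_Ly$ implies $x\succsim y$, and $x\succ_Ly$ implies $x\succ y$.*

Here $x\succsim y$ means that $x$ is at least as good as $y$. Numerical criteria are always minimized. Definition 1 gathers three of the five axioms in the representation theorem of Perny and Spanjaard. Since $L$ is linear on sorted vectors, the other two can be written as follows.

**Continuity.** For sorted $x\succ y\succ z$, there are $\lambda,\mu\in(0,1)$ with $\lambda x+(1-\lambda)z\succ y\succ\mu x+(1-\mu)z$.

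**Independence.** For sorted $x,y,z$ and $\lambda\in(0,1)$, $x\succ y$ implies $\lambda x+(1-\lambda)z\succ\lambda y+(1-\lambda)z$.

Their theorem identifies the refinements satisfying both with the *OWA criteria*
$$\varphi_w(y)=\sum_kw_ky_{(k)},\qquad w_1>\dots>w_m>0.$$
We also use the notation $\varphi_w$ for nonincreasing nonnegative weights, and put $W_k=w_1+\dots+w_k$. OWA criteria have two properties that one may wish to keep after giving up Independence.

**Scale Invariance.** For all $\lambda>0$, $x\succsim y\iff\lambda x\succsim\lambda y$.

**Rank Separability.** Let $x,y,x',y'$ be sorted and $J\subseteq\{1,\dots,m\}$. Suppose that $x=x'$ and $y=y'$ on $J$, while $x=y$ and $x'=y'$ outside $J$. Then $x\succsim y\iff x'\succsim y'$.

The first axiom says that the unit of cost is irrelevant. The second says that a cost shared by two paths at the same rank does not affect their comparison. It is the comonotonic sure-thing principle (Ebert, 1988; Chew and Wakker, 1996). It holds for expected disutility, rank-dependent disutility and lexicographic minimax.

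**Definition 2.** *A vector $y$* $\alpha$-covers *$x$ if $L_k(y)\le\alpha L_k(x)$ for all $k$. A subset of $X$ is an* $\alpha$-cover *of $X$ if each element of $X$ is $\alpha$-covered by one of its members.*

**Definition 3.** *Let $\mathcal C$ be a nonempty family of refinements and $X\subset\mathbb R_+^m$ a finite set. An element $x\in X$ is* $r$-selectable *if there are $\succsim_1,\dots,\succsim_r$ in $\mathcal C$ such that no $y\in X$ satisfies $y\succsim_ix$ for all $i$ and $y\succ_ix$ for some $i$. The* price *$\pi_r(\mathcal C)$ is the infimum of the $\alpha\ge1$ such that, in every finite $X$, the $r$-selectable elements form an $\alpha$-cover.*

The main case is $r=1$, where "selectable" means optimal for some member of $\mathcal C$. Larger values of $r$ relax completeness: the search keeps the paths that are non-dominated with respect to $r$ preferences.

Every finite $X$ is the set of path costs of a graph made of parallel paths, so our examples are search instances. The preferences may be chosen with full knowledge of $X$ and of the path to be covered. Hence no elicitation procedure can avoid the lower bounds.

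All upper bounds will rest on the following observation.

**Lemma 1.** *Let $\alpha\ge1$. Suppose that for every $x\ne0$ there are $r$ members of $\mathcal C$ such that any $y$ weakly preferred to $x$ by all of them $\alpha$-covers $x$. Then $\pi_r(\mathcal C)\le\alpha$.*

**Proof.** If $0\in X$, it is selectable and covers everything. Otherwise fix $x\in X$. Among the $y\in X$ unanimously weakly preferred to $x$, take one that is non-dominated for the $r$ preferences. By transitivity it is $r$-selectable in $X$, and it $\alpha$-covers $x$. □

Completeness by itself costs nothing, and neither does a one-sided form of separability.

**Proposition 1.** *We have $\pi_1=1$ for the refinements satisfying Continuity and Scale Invariance. The same holds for the refinements satisfying Continuity and the restriction of Rank Separability to sets $J=\{j+1,\dots,m\}$.*

**Proof.** Given $x\neq0$ and $\eta>0$, use respectively
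$$\max_k\frac{L_k(y)}{L_k(x)}+\eta\sum_kL_k(y)\qquad\text{and}\qquad\sum_ke^{(L_k(y)-L_k(x))/\eta}.$$
Both criteria are continuous and strictly increasing in each $L_k(y)$. The first is homogeneous; it is the augmented Tchebycheff criterion of Steuer and Choo (1983). On sorted vectors the second has the form $A+B\cdot G(y_{j+1},\dots,y_m)$, where $A$ and $B>0$ depend only on $y_1,\dots,y_j$. In both cases $y\succsim x$ implies $L(y)\le(1+O(\eta))L(x)$, with a constant depending only on $x$. Apply Lemma 1. □

## 3 THE PRICE OF INDEPENDENCE

Let $s$ be the sorted vector with $s_k=\sqrt k-\sqrt{k-1}$, so that $L_k(s)=\sqrt k$. Put $\rho_k=s_1^2+\dots+s_k^2$. For $k\ge2$,
$$s_k^2=\frac{\sqrt k-\sqrt{k-1}}{\sqrt k+\sqrt{k-1}}=\tanh\tau_k,\qquad\tau_k=\tfrac14\ln\tfrac k{k-1}\le\tfrac1{4(k-1)}.$$
Since $\tau-\tau^3/3\le\tanh\tau\le\tau$ and $\zeta(3)/192<0.007$,
$$0.993+\tfrac14\ln m\le\rho_m\le1+\tfrac14\ln m.\tag{1}$$

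### 3.1 CHOOSING THE WEIGHTS

We obtain the weights from a least concave majorant, as in the classical comparison of Lorentz and Marcinkiewicz spaces (Bennett and Sharpley, 1988). The next lemma estimates the result without losing a constant.

**Lemma 2.** *Let $0<\ell_1\le\dots\le\ell_m$ be such that $\psi_k=k/\ell_k$ is nondecreasing, and let $1\le a\le b\le m$. There are weights $w_1\ge\dots\ge w_m\ge0$ with $W_k\ge\psi_k$ for $a\le k\le b$ and*
$$\varphi_w(y)\le(1+\rho_b-\rho_a)\max_{a\le k\le b}\frac{L_k(y)}{\ell_k}\qquad\text{for all }y\in\mathbb R_+^m.$$

**Proof.** Let $W$ be the upper concave hull of the origin and the points $(k,\psi_k)$, $a\le k\le b$, extended by a constant after $b$. It is nondecreasing and concave because $\psi_b$ is the largest ordinate. It passes through $(a,\psi_a)$ because $\psi_k/k$ is nonincreasing. Set $w_k=W(k)-W(k-1)$.

Let $a=k_1<\dots<k_n=b$ be the indices whose points lie on the hull, and put $k_0=0$, $\ell_0=0$. Let $\sigma_j$ be the slope of $W$ on $[k_{j-1},k_j]$, with $\sigma_{n+1}=0$. Then
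$$\varphi_w(y)=\sum_j(\sigma_j-\sigma_{j+1})L_{k_j}(y),$$
and the coefficients are nonnegative. It therefore suffices to bound
$$\sum_j(\sigma_j-\sigma_{j+1})\ell_{k_j}=\sum_j\sigma_j(\ell_{k_j}-\ell_{k_{j-1}}).$$
The first term on the right equals $1$. For $j\ge2$, write $i=k_{j-1}$ and $k=k_j$. The $j$-th term equals
$$\frac{k+i-k\ell_i/\ell_k-i\ell_k/\ell_i}{k-i}\le\frac{(\sqrt k-\sqrt i)^2}{k-i}=\frac{(s_{i+1}+\dots+s_k)^2}{k-i}\le\rho_k-\rho_i,$$
by the arithmetic-geometric mean and Cauchy–Schwarz inequalities. These bounds telescope. □

### 3.2 THE EXACT PRICE

**Theorem 1.** *Let $\mathcal C$ be any family of refinements that satisfy Independence, containing all OWA criteria. For $1\le r\le m$,*
$$1+\frac{\rho_m-\rho_r}r\le\pi_r(\mathcal C)\le1+\frac{\rho_m-1}r.$$
*In particular, $\pi_1(\mathcal C)=\rho_m$.*

**Proof.** *Upper bound.* Put $\tau=(\rho_m-1)/r$. The $r$ sets $\{k:1+(i-1)\tau\le\rho_k\le1+i\tau\}$ are intervals covering $\{1,\dots,m\}$. Fix $x\ne0$. The numbers $\ell_k=L_k(x)$ satisfy the hypotheses of Lemma 2, because the mean of the $k$ largest costs is nonincreasing in $k$.

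For each nonempty interval $[a,b]$, Lemma 2 gives weights with $\varphi_w(x)\le1+\tau$ and $W_k\ge k/L_k(x)$ on $[a,b]$. Given $\delta>0$, add a small positive multiple of $(m,m-1,\dots,1)$ to $w$. This yields an OWA criterion with $\varphi_w(x)\le1+\tau+\delta$. If $\varphi_w(y)\le\varphi_w(x)$ and $k\in[a,b]$, Chebyshev's sum inequality gives
$$1+\tau+\delta\ge\sum_{i\le k}w_iy_{(i)}\ge\frac{W_kL_k(y)}k\ge\frac{L_k(y)}{L_k(x)}.$$
Apply Lemma 1 and let $\delta\to0$.

*Lower bound.* Under Independence, the sorted vectors strictly worse than $s$ form a convex set. Indeed, $s\succ y$ and $s\succ z$ give
$$s\succ\lambda y+(1-\lambda)s\succ\lambda y+(1-\lambda)z.$$

Put $\gamma=1+(\rho_m-\rho_r)/r$. We may assume $\gamma>1$. Fix $1<\beta<\gamma$, let $z^k=\mathbf 1_k/\sqrt k$, and consider
$$X=\{s,\beta z^1,\dots,\beta z^m\}.$$
Since $L_k(\beta z^k)=\beta L_k(s)$, no other element covers $s$ within a factor below $\beta$. It remains to show that $s$ is not $r$-selectable.

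Suppose that $\succsim_1,\dots,\succsim_r$ select it. By completeness, each $k$ can be assigned to some $i$ with $s\succsim_i\beta z^k$, and hence $s\succ_i\gamma z^k$. This divides $\{1,\dots,m\}$ into at most $r$ groups. Deleting the smallest index of each group reduces $\sum_ks_k^2$ by at most $\rho_r$. So some group $k_1<\dots<k_n$, assigned to $\succsim_i$ say, satisfies $\sum_{j\ge2}s_{k_j}^2\ge\gamma-1$.

With $k_0=0$ and $u_{n+1}=0$, define
$$u_j=\frac1{\sqrt{k_j}+\sqrt{k_{j-1}}},\qquad\lambda_j=(u_j-u_{j+1})\sqrt{k_j}>0,\qquad v=\sum_j\lambda_jz^{k_j}.$$
On the block $(k_{j-1},k_j]$ the vector $v$ equals $u_j$, which is the mean of $s$ on that block. After $k_n$ it is zero. Hence $v\succsim_Ls$. Moreover,
$$\lambda:=\sum_j\lambda_j=\sum_j\frac{\sqrt{k_j}-\sqrt{k_{j-1}}}{\sqrt{k_j}+\sqrt{k_{j-1}}}\ge1+\sum_{j\ge2}s_{k_j}^2\ge\gamma,$$
where we used $k_{j-1}\le k_j-1$.

The vector $(\gamma/\lambda)v$ is a convex combination of the $\gamma z^{k_j}$, so $s\succ_i(\gamma/\lambda)v$. But $(\gamma/\lambda)v\succsim_Lv\succsim_Ls$, a contradiction. □

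With two scenarios the price is $4-2\sqrt2\approx1.172$, and with a hundred it is about $2.15$. By (1), the two bounds of Theorem 1 differ by at most $(\ln r)/(4r)<0.1$ for all $m$ and $r$.

Lemma 2 also replaces the factor $2(\log m+1)$ of Patton et al. (2023) by the optimal one.

**Corollary 1.** *For every symmetric monotone norm on $\mathbb R^m$ there are weights $w_1\ge\dots\ge w_m\ge0$ with $\|y\|\le\varphi_w(y)\le\rho_m\|y\|$ on $\mathbb R_+^m$. For every $m$, no smaller constant works for all such norms.*

**Proof.** Put $\psi_k=\|\mathbf 1_k\|$ and $\ell_k=k/\psi_k$. Averaging the $k$ largest components of $y$ and deleting the others cannot increase the norm, so $L_k(y)/\ell_k\le\|y\|$. Taking $y=\mathbf 1_{k-1}$ shows that $\ell$ is nondecreasing. Lemma 2 with $[a,b]=[1,m]$ then gives the upper inequality. For the lower one, with $y_{(m+1)}=0$,
$$\|y\|\le\sum_k(y_{(k)}-y_{(k+1)})\psi_k\le\sum_k(y_{(k)}-y_{(k+1)})W_k=\varphi_w(y).$$
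Finally, if $\varphi_w$ majorizes the norm $\max_kL_k(y)/\sqrt k$, then $W_k\ge\sqrt k$. With $s_{m+1}=0$, this gives $\varphi_w(s)\ge\sum_k(s_k-s_{k+1})\sqrt k=\rho_m$, whereas $\|s\|=1$. □

## 4 RELAXING INDEPENDENCE

### 4.1 WITH SCALE INVARIANCE

Replacing Independence by Rank Separability and Scale Invariance admits new criteria, such as the Euclidean norm. These handle the example of Theorem 1 much better: the Euclidean norm selects $s$ as soon as $\beta\ge\sqrt{\rho_m}$. We show that a single additional large cost cancels this advantage.

We first identify the criteria concerned. The representation below is essentially that of Ebert (1988). We derive it from the present axioms using the following theorem of Wakker (1993).

*For $m\ge3$, a topologically continuous, strictly monotone, rank-separable weak order on $\{y_1\ge\dots\ge y_m>0\}$ is represented by a sum $\sum_kV_k(y_k)$ of continuous functions. These functions are unique up to a common positive factor and additive constants.*

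**Lemma 3.** *For $m\ge3$, a refinement satisfying Continuity, Scale Invariance and Rank Separability is represented by $F(y)=\sum_kw_ky_{(k)}^p$, with $p\ge1$ and $w_1\ge\dots\ge w_m>0$.*

**Proof.** Write $\mathbf 1=\mathbf 1_m$ and $V(y)=\inf\{t\ge0:y\succsim t\mathbf 1\}$. This number lies between the mean and the maximum of $y$. Let $y\ne0$ be sorted and $t=V(y)$. If $y\succ t\mathbf 1$, Continuity applied to $0\succ y\succ t\mathbf 1$ contradicts the definition of $t$. If $t\mathbf 1\succ y$, so does Continuity applied to $t\mathbf 1\succ y\succ2t\mathbf 1$. Thus $y\sim V(y)\mathbf 1$, and $V$ represents $\succsim$.

By Scale Invariance, $V$ is homogeneous. So $(1-\varepsilon)L(y)\le L(y')\le(1+\varepsilon)L(y)$ implies the same inequalities for $V$. Together with $V(y)\le y_{(1)}$, this shows that $V$ is continuous on $\mathbb R_+^m$.

Wakker's theorem now applies. Normalize $V_k(1)=0$. Uniqueness and Scale Invariance give
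$$V_k(\lambda t)=c(\lambda)V_k(t)+V_k(\lambda),$$
with $c$ positive, continuous and multiplicative. Thus $c(\lambda)=\lambda^p$ for some real $p$. If $p=0$, then $V_k$ is a multiple of $\ln t$. Otherwise, exchanging $\lambda$ and $t$ shows that $V_k$ is a multiple of $t^p-1$. In both cases $V_k'(t)=w_kt^{p-1}$ with $w_k>0$.

At a strictly decreasing positive vector, a small transfer from rank $k$ to rank $k+1$ is a Lorenz improvement. Hence $w_ku^{p-1}\ge w_{k+1}v^{p-1}$ for all $u>v>0$. Letting $u/v\to1$ gives $w_k\ge w_{k+1}$, and letting $u/v\to\infty$ gives $p\ge1$. Finally, the identity $V=(F/F(\mathbf 1))^{1/p}$ extends to the boundary by continuity. □

**Theorem 2.** *Let $\mathcal C$ be the family of refinements satisfying Continuity, Scale Invariance and Rank Separability. As $m\to\infty$,*
$$\tfrac14\ln m-O\big(\sqrt{\ln m}\,\ln\ln m\big)\le\pi_1(\mathcal C)\le\rho_m.$$

**Proof.** The upper bound holds because $\mathcal C$ contains the OWA criteria. For the lower bound, let $m$ be large, $T=\ln m$ and $h=\lceil e^{\sqrt T\ln T}\rceil$, so that $h^2<m$. For $1<\beta\le T/2$, let $X$ consist of
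$$x=s+\sqrt h\,\mathbf 1_1\qquad\text{and}\qquad y^k=\beta\,\frac{\sqrt h+\sqrt k}k\,\mathbf 1_k\quad(1\le k\le m).$$
Again $L_k(y^k)=\beta L_k(x)$, so no $y^k$ covers $x$ within a factor below $\beta$. Suppose that $x$ is optimal for a criterion $F$ as in Lemma 3. Then
$$F(x)\le W_k\Big(\beta\,\frac{\sqrt h+\sqrt k}k\Big)^p\qquad\text{for all }k.\tag{2}$$

The large first cost forces $p$ to be close to $1$. Indeed, $F(x)\ge w_1h^{p/2}$ and $W_h\le hw_1$, so (2) with $k=h$ gives $h^{p-1}\le(2\beta)^p$. Therefore
$$1-\frac1p\le\frac{\ln2\beta}{\ln h}\le\frac1{\sqrt T}.\tag{3}$$

Now let $h^2\le k<m$ and put $B=2\beta(1+h^{-1/2})$. Since $x_k=s_k\ge1/(2\sqrt k)$, inequality (2) gives $W_kx_k^p\ge F(x)B^{-p}$. Also
$$\frac{x_{k+1}}{x_k}=\frac{\sqrt k+\sqrt{k-1}}{\sqrt{k+1}+\sqrt k}\le\sqrt{\frac k{k+1}}\le1-\frac1{2(k+1)}.$$
Summation by parts, with $x_{m+1}=0$ and $p\ge1$, yields
$$F(x)=\sum_kW_k(x_k^p-x_{k+1}^p)\ge F(x)B^{-p}D,\qquad D=\sum_{k=h^2}^{m-1}\frac1{2(k+1)}.$$
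Here $D=T/2-O(\sqrt T\ln T)$, and $1\le D\le T$ for large $m$. By (3), $B\ge D^{1/p}\ge D\,T^{-1/\sqrt T}$. Thus
$$\beta\ge\frac{D\,T^{-1/\sqrt T}}{2(1+h^{-1/2})}=\frac T4-O(\sqrt T\ln T).$$
For every smaller $\beta>1$ the vector $x$ is not selectable, which proves the bound. □

### 4.2 WITHOUT SCALE INVARIANCE

We now keep Rank Separability only. No representation theorem is available, so the lower bound must be obtained directly from comparisons between vectors.

The construction places an excess cost at each of many ranks. Lorenz dominance allows an excess to be spread over the ranks just after it. Separability then allows it to be restored, in exchange for an excess elsewhere that the decision maker finds at least as bad. Repeating these two moves concentrates many excesses at one place, and no move makes the vector less preferred.

**Proposition 2.** *Let $q\ge1$ and $K\ge2$ be integers with $m\ge(2qK^3)^{rq}$. Every family $\mathcal C$ of rank-separable refinements satisfies*
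$$\pi_r(\mathcal C)\ge q\,\frac{K-1}{K+3}.$$

**Proof.** Put $n=rq$, $H=qK$ and $R=1+H+HK\le2qK^2$. For $1\le j\le n$, let $a_j=R^{-j}$ and $b_j=(KR)^{j-1}$. Arrange the coordinates in $n$ consecutive *stages*. Stage $j$ consists of one block called its *tank*, followed by $q$ blocks called its *basins*. Each block is either empty or full, with the costs shown in Table 2.

| Block of stage $j$ | Coordinates | Each cost when empty | Each cost when full |
|---|---|---|---|
| tank | $b_j$ | $(1+H)a_j$ | $Ra_j$ |
| basin | $Kb_j$ | $a_j$ | $(1+H)a_j$ |

Table 2: The blocks of the construction.

The stages use $(1+H)\sum_jb_j\le(KR)^n\le m$ coordinates. All remaining coordinates are zero. In a *configuration*, any set of tanks may be full, and in each stage the full basins precede the empty ones. Every configuration is sorted, since $Ra_{j+1}=a_j$. Filling any block of stage $j$ adds the same total cost $M_j=HKa_jb_j$, and $M_{j+1}=KM_j$.

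We use the following configurations, in which all blocks not mentioned are empty:

- $x$: every tank is full;
- $y^j$: the $q$ basins of stage $j$ are full;
- $e^j$: tank $j$ is full.

Let $X=\{x,y^1,\dots,y^n\}$. Stage $i$ contributes $(HK+2H+1)a_ib_i\le(1+3/K)M_i$ to the total cost of $x$. If $k$ is the last coordinate of stage $j$, summing a geometric series gives
$$L_k(x)\le\frac{K+3}{K-1}M_j,\qquad\text{whereas}\qquad L_k(y^j)\ge qM_j.$$
So it suffices to prove that $x$ is not $r$-selectable.

Fix a rank-separable refinement $\succsim$. Two moves are available.

*Pouring.* If tank $j$ is full and stage $j$ has an empty basin, empty the tank and fill the first empty basin. This moves the amount $M_j$ to later ranks. It is a strict Lorenz improvement, hence a strict improvement for $\succsim$.

*Refilling.* Suppose that $e^j\succsim e^i$, tank $i$ is full and tank $j$ is empty. Empty tank $i$ and fill tank $j$. Let $J$ be the set of coordinates of these two tanks. The new and old configurations agree outside $J$, as do $e^j$ and $e^i$. On $J$ they coincide with $e^j$ and $e^i$ respectively. By Rank Separability, the move is a weak improvement.

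List $e^1,\dots,e^n$ from best to worst, breaking ties arbitrarily. If $e^j$ is not among the last $q-1$, there are $q-1$ other indices $i$ with $e^j\succsim e^i$. Starting from $x$, pour tank $j$ a total of $q$ times, refilling it in between from these $q-1$ tanks. Then empty all remaining tanks, which only lowers costs. The result is $y^j$, so $y^j\succ x$.

Thus each refinement strictly prefers $y^j$ to $x$ for all but at most $q-1$ indices $j$. Since $r(q-1)<n$, any $r$ refinements agree in strictly preferring some $y^j$ to $x$. □

This bound is asymptotically attained by *expected disutilities* $\sum_if(y_i)$, with $f$ continuous, strictly increasing and strictly convex. These are refinements (Marshall and Olkin, 1979, Chapter 3), and they satisfy Continuity and Rank Separability. We build $f$ from hinge functions, a device also used by Kesselheim et al. (2024). Writing $S_y(t)=\sum_i(y_i-t)_+$, we use the standard fact (Ogryczak and Tamir, 2003) that
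$$L_k(y)\le kt+S_y(t),\quad\text{with equality at }t=y_{(k)}.\tag{4}$$

**Proposition 3.** *If $N\ge2$ is an integer with $N^{r(N-1)}\ge m$, the expected disutilities have price $\pi_r\le N$.*

**Proof.** Fix $x\ne0$ and $0<\delta<1$. Put $M=x_{(1)}$, $n=r(N-1)$, and $t_j=MN^{-j}$ for $0\le j\le n$. Split $\{1,\dots,n\}$ into $r$ groups of size $N-1$. For each group $G$, define
$$f_G(v)=\frac{(v-t_0)_+}M+\sum_{j\in G}\frac{(v-t_j)_+}{S_x(t_j)}+\frac{\delta v^2}{\sum_ix_i^2}.$$
Then $\sum_if_G(x_i)=A$, where $A=N-1+\delta$. If all $r$ criteria weakly prefer $y$ to $x$, it follows that
$$S_y(t_0)\le AM\qquad\text{and}\qquad S_y(t_j)\le AS_x(t_j)\quad(1\le j\le n).$$
Fix $k$, let $t=x_{(k)}$, and apply (4) in one of three ways.

- If $t>t_1$, then $NL_k(x)\ge(N+k-1)M$. Hence $L_k(y)\le kM+AM\le(N+\delta)L_k(x)$.
- If $t_{j+1}<t\le t_j$ with $1\le j<n$, then $L_k(y)\le kt_j+AS_x(t_j)\le N(kt+S_x(t))=NL_k(x)$.
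- If $t\le t_n$, then $kt_n\le M\le L_k(x)$ and $S_x(t_n)\le S_x(t)\le L_k(x)$. Hence $L_k(y)\le(N+\delta)L_k(x)$.

Apply Lemma 1 and let $\delta\to0$. □

**Theorem 3.** *Let $\mathcal C$ be any family of rank-separable refinements containing the expected disutilities, and put $\Lambda=(\ln m)/r$. As $\Lambda\to\infty$,*
$$\pi_r(\mathcal C)=(1+o(1))\frac\Lambda{\ln\Lambda}.$$
*In particular, $\pi_1(\mathcal C)=(1+o(1))\ln m/\ln\ln m$.*

**Proof.** Take $K=\lceil\ln\Lambda\rceil$ and $q=\lfloor\Lambda/\ln(2\Lambda K^3)\rfloor$. For large $\Lambda$ we have $1\le q\le\Lambda$, so $q\ln(2qK^3)\le\Lambda$ and Proposition 2 applies. Since $K\to\infty$ and $q\sim\Lambda/\ln\Lambda$, this gives the lower bound.

For fixed $\varepsilon>0$ and large $\Lambda$, the integer $N=1+\lceil(1+\varepsilon)\Lambda/\ln\Lambda\rceil$ satisfies $(N-1)\ln N\ge\Lambda$. Proposition 3 gives the upper bound. □

## 5 CONCLUSION

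The OWA refinement of Perny and Spanjaard has price exactly $\rho_m$. Among continuous, rank-separable refinements that do not depend on the unit of cost, this is optimal up to lower-order terms. Giving up Scale Invariance saves a factor asymptotic to $\frac14\ln\ln m$, and giving up Continuity as well saves nothing more to first order. A price bounded independently of $m$ therefore requires either abandoning Rank Separability or using $\Omega(\log m)$ preferences jointly. Proposition 1 and Theorem 1 show that each of these options suffices.

These results concern which paths can be selected, and say nothing about the time needed to find them. Theorems 2 and 3 are asymptotic, and the corresponding exact prices for small $m$ remain open. Theorem 2 covers a single preference only, and it would be interesting to know whether two scale-invariant criteria with different exponents can beat two OWA criteria. Another natural question is how the price depends on the scenario probabilities when Lorenz dominance is replaced by second-order stochastic dominance.
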